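# Short Proofs for the Sample Complexity of Probabilistic Roadmaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsao, Solovey and Pavone gave necessary and sufficient conditions on the sample size and connection radius under which a probabilistic roadmap in $[0,1]^d$ solves every problem of clearance $\delta$ with stretch $1+\epsilon$. We give shorter proofs of both results. The sufficient condition follows, for all $\delta$ and $\epsilon$, from the fact that two chords of one line overlap. We obtain the radius derived in the original proof; the threshold in the original statement is half as large, and we show that it can fail. The necessary sample size follows, in the range $d\ge 2$, $\delta\le 1/4$ covered by the original proof, from an L-shaped corridor that replaces a torus and improves the constant. For $\epsilon\le 0.7$ we give a second proof of sufficiency that needs no collision lemma. For fixed $d$ and $\delta$, it lowers the sufficient sample size from order $\epsilon^{-d}$ to order $\epsilon^{-d/2}$.

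## I. Introduction

A probabilistic roadmap (PRM) [2] represents the free space of a robot by a graph. Its vertices are sampled configurations, and its edges are short collision-free segments. Tsao, Solovey and Pavone [1] bounded, from above and below, the number of samples and the connection radius with which this graph is certain to contain a good path.

Their sufficient condition says that a fine enough net of the configuration space yields a near-optimal roadmap. Later sampling schemes rest on this fact [3], [4]. Its published proofs [1], [3] certify each edge through an auxiliary minimization and nested case distinctions, and the necessary condition is proved with a solid torus in $\mathbb R^d$. *How much of this geometry do the results require?*

**Statement of Contributions:** We reprove both main theorems of [1] without using any lemma from that paper. Misprints in the original statements are corrected as described in Section IV-B.

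For the sufficient condition, we replace the collision analysis by a four-sentence argument with no cases. It works for every clearance and stretch. For the necessary sample size, with $d\ge2$ and clearance $\delta\le1/4$, we take as free space a neighborhood of two perpendicular segments. The bound of [1] then follows from $6<2\pi$.

We also show that for stretch tolerance $\epsilon\le0.7$ the collision analysis can be dropped altogether, by choosing samples near midpoints of chords of the path. This argument allows a net of radius about $\delta\sqrt{2\epsilon}$ for small $\epsilon$, where [1], [3], [4] require about $\delta\epsilon$.

Section II reviews earlier arguments and Section III fixes notation. Section IV states the results, Section V explains the ideas, and Section VI concludes. Complete proofs are in Sections VII and VIII.

## II. Related Work

Following a path by a chain of balls, each holding a sample, goes back at least to Kavraki, Kolountzakis and Latombe [6]. Janson, Ichter and Pavone [7, Theorem 2] space the balls by arc length. For a $\rho$-net and a connection radius $2\rho<r<\delta$, they obtain stretch $1+2\rho/(r-2\rho)$. We borrow their way of adding up lengths. Their assumption $r<\delta$ makes collisions easy to exclude, but it does not give the constants of [1], where $r\ge2\delta$.

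Those constants come from a statement about two overlapping balls, which is Lemma 1 below. That statement, the choice of parameters, and the resulting Lemma 2 are due to [1]. Dayan, Solovey, Pavone and Halperin [3, Lemma 3] give a more detailed proof with the same collision argument. It is the only other proof we know at this strength. Panasoff and Solovey [4] quote the result in their study of lattices, and Shaw et al. [5] use a weaker form for random samples.

Our lower bounds retain the volume comparison of [1], and our argument for the necessary radius is theirs. The count of points in a greedy net is the standard packing argument, also used in [1].

In manifold learning, Bernstein et al. [8] bound the error of graph distances linearly in $\rho/r$. Arias-Castro and Le Gouic [9] point out that a refinement gives an error of order $(\rho/r)^2$. Quadratic error is thus a known phenomenon. We are not aware of an earlier version of Theorem 3, which obtains it among arbitrary obstacles with explicit constants.

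## III. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,\rho)$ for a closed ball, and $[x,y]$ for a segment. Let $c_k=\pi^{k/2}/\Gamma(k/2+1)$ be the volume of the unit ball in $\mathbb R^k$. Stirling's formula [10, 6.1.38] says that for $x>0$ we have $\Gamma(x+1)=\sqrt{2\pi x}\,(x/e)^xe^{\theta/(12x)}$ with $0<\theta<1$. Hence, for $k\ge1$,

$$
c_k\le \hat c_k\le e^{1/(6k)}c_k,\qquad\text{where}\quad \hat c_k:=\frac1{\sqrt{\pi k}}\Big(\frac{2\pi e}{k}\Big)^{k/2}. \tag{1}
$$

### A. Motion planning

A problem $\mathcal M=(\mathcal F,x_{\rm start},x_{\rm goal})$ consists of a free space $\mathcal F\subset[0,1]^d$ and two distinct points of it. A continuous path from $x_{\rm start}$ to $x_{\rm goal}$ is *$\delta$-clear* if $B(q,\delta)\subset\mathcal F$ for every point $q$ on it. The problem is $\delta$-clear if it has such a path.

Every $\delta$-clear path lies in $Q_\delta:=[\delta,1-\delta]^d$. There are therefore no $\delta$-clear problems for $\delta\ge1/2$, and we assume $0<\delta<1/2$.

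Let $\mathrm{OPT}_\delta$ be the infimum of the lengths of $\delta$-clear paths. Like [1], we argue with a shortest such path. Section VIII-A covers the case where none exists.

### B. Probabilistic roadmaps

Given a finite sample set $\mathcal X\subset[0,1]^d$ and a radius $r>0$, the roadmap $G_{\mathcal M}(\mathcal X,r)$ has vertex set $(\mathcal X\cup\{x_{\rm start},x_{\rm goal}\})\cap\mathcal F$. Vertices $u,v$ are adjacent when $\|u-v\|\le r$ and $[u,v]\subset\mathcal F$.

### C. Sampling distributions

**Definition 1 (Nets).** A set $\mathcal X$ is a *$\rho$-net* of $A$ if the balls $B(x,\rho)$, $x\in\mathcal X$, cover $A$.

The procedure `Build-Net`$(A,\rho)$ of [1] starts from the empty set. While some point of $A$ is farther than $\rho$ from all chosen points, it adds such a point. Its output is a $\rho$-net whose points are more than $\rho$ apart.

### D. Completeness as a benchmark

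**Definition 2 ($(\delta,\epsilon)$-completeness [1]).** The pair $(\mathcal X,r)$ is *$(\delta,\epsilon)$-complete* if, for every $\delta$-clear $\mathcal M$, the roadmap joins start to goal by a path of length less than $(1+\epsilon)\mathrm{OPT}_\delta$. For $\epsilon=\infty$ the requirement is only that start and goal be connected.

If $\gamma\le\delta$, then every $\delta$-clear path is $\gamma$-clear. So $(\gamma,\epsilon)$-completeness implies $(\delta,\epsilon)$-completeness.

## IV. Sample Complexity of PRM

For $\epsilon\in(0,\infty]$ put $\alpha:=\epsilon/\sqrt{1+\epsilon^2}$, with $\alpha=1$ at $\epsilon=\infty$. Define

$$
N(\delta):=\sqrt{\pi d}\left(\sqrt{\frac{2d}{\pi e}}\cdot\frac{1-(2-\alpha)\delta}{\alpha\delta}\right)^d .
$$

This function is continuous and decreasing on $(0,1/2)$, and it tends to infinity at $0$. Given a real number $n\ge N(\delta)$, the sampling scheme of [1] is as follows.

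> **Algorithm 1: Epsilon Net Sampling (`ENS`)**
>
> 1. Let $\gamma\in(0,\delta]$ solve $N(\gamma)=n$.
> 2. Set $\mathcal X\leftarrow$ `Build-Net`$(Q_\gamma,\alpha\gamma)$.
> 3. Return $\mathcal X$ and $r_0:=2\big(\alpha+\sqrt{1-\alpha^2}\big)\gamma$.

### A. Main Results

The first two theorems correspond to Theorems 1 and 2 of [1].

**Theorem 1 (Necessary conditions).** *Suppose that $(\mathcal X,r)$ is $(\delta,\infty)$-complete and $|\mathcal X|=n\ge1$. If $d\ge2$ and $\delta\le1/4$, then*

$$
n\ \ge\ \frac{(1-4\delta)^2(1-2\delta)^{d-2}}{(c_d+4c_{d-1})\,\delta^d}\ \ge\ \sqrt{\frac e2}\Big(1-\frac{2\delta}{1-2\delta}\Big)^2\left(\sqrt{\frac{d-1}{2\pi e}}\cdot\frac{1-2\delta}{\delta}\right)^d. \tag{2}
$$

*For all $d\ge1$ and $\delta<1/2$,*

$$
r\ \ge\ \frac{1-2\delta}{(c_dn)^{1/d}}\ \ge\ (1-2\delta)\big(\sqrt{\pi d}\big)^{1/d}\sqrt{\frac d{2\pi e}}\;n^{-1/d}. \tag{3}
$$

The rightmost expressions are the bounds of [1].

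**Theorem 2 (Sufficient conditions).** *Let $d\ge1$, $0<\delta<1/2$, $\epsilon\in(0,\infty]$ and $n\ge N(\delta)$. Every output $(\mathcal X,r_0)$ of* `ENS` *is $(\delta,\epsilon)$-complete. So is $(\mathcal X,r)$ for every $r\ge r_0$, and in particular whenever*

$$
r\ \ge\ 2\Big(1+\frac1\epsilon\Big)\big(\sqrt{\pi d}\big)^{1/d}\sqrt{\frac{2d}{\pi e}}\;n^{-1/d}. \tag{4}
$$

*Moreover $|\mathcal X|\le(\hat c_d/c_d)\,n$, and $|\mathcal X|\le n$ if $d\ge2$.*

The third theorem comes from our second proof of sufficiency.

**Theorem 3 (Coarser nets).** *Let $d\ge1$, $0<\delta<1/2$ and $0<\epsilon<\infty$. Put $\sigma:=\sqrt{2\epsilon+\epsilon^2}$ and $\beta:=\sigma/(1+\sigma)$. If $\mathcal X$ is a $\beta\delta$-net of $Q_\delta$ and $r\ge2\delta$, then $(\mathcal X,r)$ is $(\delta,\epsilon)$-complete. If $\epsilon\le0.7$, then $\beta>\alpha$.*

Since $r_0\ge2\gamma$, Theorem 3 at clearance $\gamma$ gives the completeness claims of Theorem 2 for $\epsilon\le0.7$.

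### B. Discussion

Our statements differ from the printed text of [1] in four places.

1. **The algorithm.** Algorithm 1 is the scheme analyzed in the proof in [1], where $\gamma$ is called $\delta_{\min}$. The pseudocode there omits $\alpha$ from the net radius and has a sign error in the formula for $\delta_{\min}$. It also caps $n$ at $N(\delta)$, which is the case $n=N(\delta)$ of Theorem 2.

2. **The radius.** Threshold (4) is the one derived in the proof in [1]. The statement there has $\sqrt{d/(2\pi e)}$ in place of $\sqrt{2d/(\pi e)}$, which halves it. Section VIII-B shows that the halved threshold is not sufficient in general. Completeness of the pair that `ENS` returns needs neither threshold.

3. **The range of $\delta$.** The bound (2) is stated in [1] for all $\delta>0$, but its proof uses a box that is empty when $\delta>1/4$. We too prove it only for $\delta\le1/4$. Some restriction is unavoidable: for $\delta=1$ every pair is vacuously complete, yet the printed bound exceeds $1$ when $d=20$. For $d=1$ the printed bound is zero.

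4. **Stirling's formula.** The count of samples in [1] identifies $c_d$ with $\hat c_d$, so it establishes $|\mathcal X|\le(\hat c_d/c_d)n$. Our main proof gives the same bound. Section VIII-C removes the factor $\hat c_d/c_d$ for $d\ge2$ by quoting two classical packing bounds, which are used nowhere else.

### C. Implications for Grid Sampling

Divide $Q_\delta$ into $k^d$ equal cubes. Their centers form a net of radius $\sqrt d\,(1-2\delta)/(2k)$, so Theorem 3 gives the following.

**Corollary 1.** *For $0<\epsilon<\infty$, this grid is $(\delta,\epsilon)$-complete with $r=2\delta$ as soon as $k\ge\sqrt d\,(1-2\delta)/(2\beta\delta)$.*

Corollary 1 of [1] has $\alpha$ in place of $\beta$. As $\epsilon\to0$ we have $\alpha\sim\epsilon$ and $\beta\sim\sqrt{2\epsilon}$, so $O(\epsilon^{-d/2})$ samples suffice for fixed $d$ and $\delta$. At $\epsilon=0.1$ the ratio $\beta/\alpha$ is about $3.16$. Ignoring rounding, this saves a factor of about $10^3$ in dimension six.

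## V. Proof Sketches

### A. Proof Sketch for Theorem 1

Take a corridor of radius $\delta$ with one right-angle bend and legs slightly longer than $2\delta$. Its ends cannot see each other, so every translate of it inside the cube must contain a sample. As the legs shrink to length $2\delta$, its volume tends to at most $6c_{d-1}\delta^d$. The torus of [1] has volume $2\pi c_{d-1}\delta^d$.

This removes the parametrization of the torus, its volume formula, its symmetry, and the argument that its boundary separates space.

### B. Proof Sketch for Theorem 2

As in [1], [7], we mark points along the path and move them to nearby samples. The main step is to show that the segment between consecutive samples stays in the two free balls around their marks.

The proofs in [1], [3] project each point of that segment onto the segment between the marks. They then distinguish endpoint from interior projections, and split the interior case according to the nearer mark. We project in the other direction, sending the two marks onto the line through the samples. The question becomes whether two intervals overlap.

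### C. Proof Sketch for Theorem 3

We choose each sample near the midpoint of two consecutive marks. Consecutive samples then lie in a single free ball, so convexity excludes collisions. The parallelogram law shows that the detour through a sample is of second order in its displacement.

## VI. Conclusion and Future Work

The completeness guarantee of [1] rests on the overlap of two chords. Its sample lower bound, for $d\ge2$ and $\delta\le1/4$, rests on a corridor with one bend. For $\epsilon\le0.7$, convexity and the parallelogram law give a stronger guarantee than the original.

The lower bound does not depend on $\epsilon$. It would be interesting to know whether order $\epsilon^{-d/2}$ samples are necessary when the connection radius is comparable to $\delta$.

## VII. Proofs

### A. Proof of Theorem 1

*1) Necessary sample size.* Both bounds in (2) vanish at $\delta=1/4$, so let $\delta<1/4$ and fix $a\in(2\delta,1-2\delta)$. Let $e_1,e_2$ be the first two coordinate vectors, and let $K$ be the set of points within distance $\delta$ of the path

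$$
P:=[ae_1,0]\cup[0,ae_2].
$$

Sliding $B(0,\delta)$ along one leg sweeps out an additional volume $a\,c_{d-1}\delta^{d-1}$. Therefore

$$
\operatorname{vol}K\le c_d\delta^d+2a\,c_{d-1}\delta^{d-1}.
$$

The midpoint of $[ae_1,ae_2]$ is at distance $a/2>\delta$ from $P$, so it lies outside $K$.

For $y\in D:=[\delta,1-\delta-a]^2\times[\delta,1-\delta]^{d-2}$ we have $y+K\subset[0,1]^d$. The problem $(y+K,\ y+ae_1,\ y+ae_2)$ is $\delta$-clear, and its start and goal are not adjacent. Completeness forces a sample $x\in y+K$, that is, $y\in x-K$. So $n$ translates of $-K$ cover $D$, and

$$
n\operatorname{vol}K\ge(1-2\delta-a)^2(1-2\delta)^{d-2}.
$$

Letting $a\downarrow2\delta$ gives the first inequality in (2).

The unit ball lies in a cylinder of radius $1$ and height $2$, so $c_d\le2c_{d-1}$. Hence $c_d+4c_{d-1}\le6c_{d-1}<2\pi\hat c_{d-1}$. This gives the second inequality, because

$$
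\frac1{2\pi\hat c_{d-1}}=\sqrt{\frac e2}\Big(\frac{d-1}{2\pi e}\Big)^{d/2}.
$$

*2) Necessary connection radius.* Suppose $nc_dr^d<(1-2\delta)^d$. Then $Q_\delta$ cannot be covered by $n$ or fewer balls of radius $r$. Choose $x_{\rm start}\in Q_\delta$ farther than $r$ from every sample, and then $x_{\rm goal}\in Q_\delta\setminus B(x_{\rm start},r)$. With $\mathcal F=[0,1]^d$ this problem is $\delta$-clear, but its start is an isolated vertex. This contradiction and (1) prove (3). ∎

### B. Proof of Theorem 2

*1) Edges are collision-free.*

**Lemma 1.** *Let $\rho,h\ge0$ and $\rho^2+h^2=\delta^2$. If $\|q-q'\|\le2h$, $z\in B(q,\rho)$ and $z'\in B(q',\rho)$, then $[z,z']\subset B(q,\delta)\cup B(q',\delta)$.*

*Proof.* A line through $z$ and $z'$ passes within $\rho$ of both $q$ and $q'$. It therefore cuts each of $B(q,\delta)$ and $B(q',\delta)$ in a chord of half-length at least $h$, whose midpoint is the orthogonal projection of the ball's center. Projection does not increase distances, so the two midpoints are at most $2h$ apart and the chords meet. Their union is thus a segment containing $z$ and $z'$. ∎

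*2) Nets are complete.*

**Lemma 2.** *If $\mathcal X$ is an $\alpha\delta$-net of $Q_\delta$ and $r\ge2(\alpha+\sqrt{1-\alpha^2})\delta$, then $(\mathcal X,r)$ is $(\delta,\epsilon)$-complete.*

*Proof.* Let $\epsilon<\infty$. Put $\rho=\alpha\delta$ and $h=\sqrt{1-\alpha^2}\,\delta$, so that $\rho=\epsilon h$. Take a shortest $\delta$-clear path, of length $L$, and let $m$ be the largest integer with $2hm<L$. Cut the path into $m+1$ arcs of length at most $2h$, at points $p_0=x_{\rm start},p_1,\dots,p_{m+1}=x_{\rm goal}$.

Move each of the $m$ interior points $p_j$ to a sample $z_j\in B(p_j,\rho)$, and keep $z_0=p_0$ and $z_{m+1}=p_{m+1}$. Each segment $[z_j,z_{j+1}]$ is free by Lemma 1 and has length at most $2h+2\rho\le r$. So the polygon $z_0\cdots z_{m+1}$ lies in the roadmap. The polygon $p_0\cdots p_{m+1}$ has length at most $L$, and each move adds at most $2\rho$. The new length is therefore at most

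$$
L+2\rho m=L+2hm\epsilon<(1+\epsilon)L .
$$

Now let $\epsilon=\infty$, so that $\mathcal X$ is a $\delta$-net and $r\ge2\delta$. Take any $\delta$-clear path. A sample within $\delta$ of it is free, so the closed $\delta$-balls around the vertices cover the path. Two vertices whose balls share a point $q$ of the path both lie in $B(q,\delta)\subset\mathcal F$, and are adjacent. Grouping the balls by components of the roadmap thus splits the path into finitely many disjoint closed sets. The path is connected, so start and goal belong to one component. ∎

*3) The parameters of* `ENS`. By Lemma 2 at clearance $\gamma\le\delta$, the pair $(\mathcal X,r)$ is $(\delta,\epsilon)$-complete for all $r\ge r_0$. Put $\rho=\alpha\gamma$ and $s=1-2\gamma+\rho<1$. The equation $N(\gamma)=n$ reads

$$
n\,\hat c_d\,(\rho/2)^d=s^d. \tag{5}
$$

Hence $r_0=2(1+1/\epsilon)\rho<4(1+1/\epsilon)(\hat c_dn)^{-1/d}$, and the last expression is the threshold in (4).

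The balls of radius $\rho/2$ around the chosen samples are disjoint and lie in a cube of side $s$. So `Build-Net` terminates with $|\mathcal X|\,c_d(\rho/2)^d\le s^d$, and (5) gives $|\mathcal X|\le(\hat c_d/c_d)n$. The refinement for $d\ge2$ is in Section VIII-C. ∎

### C. Proof of Theorem 3

Put $\rho=\beta\delta$ and $h=\delta-\rho$. Then $\rho=\sigma h$, so $\sqrt{\rho^2+h^2}=(1+\epsilon)h$.

Take a shortest $\delta$-clear path, of length $L$, and let $m$ be the largest integer with $2hm<L$. Mark points $p_0,\dots,p_m$ on it at arc-length spacing $2h$, leaving an arc of length $t=L/2-hm\le h$ at each end. For $1\le j\le m$, the midpoint $q_j$ of $[p_{j-1},p_j]$ lies in the convex set $Q_\delta$, so there is a sample $z_j\in B(q_j,\rho)$. Put $z_0=x_{\rm start}$ and $z_{m+1}=x_{\rm goal}$.

For $0\le j\le m$, both $z_j$ and $z_{j+1}$ are within $h+\rho=\delta$ of $p_j$. The ball $B(p_j,\delta)$ is free, convex, and of diameter at most $r$. So the polygon $z_0\cdots z_{m+1}$ lies in the roadmap.

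For $1\le j\le m$, the parallelogram law gives

$$
\|z_j-p_{j-1}\|^2+\|z_j-p_j\|^2=2\|z_j-q_j\|^2+2\|p_j-q_j\|^2\le2(\rho^2+h^2).
$$

By the Cauchy–Schwarz inequality, $\|z_j-p_{j-1}\|+\|z_j-p_j\|\le2(1+\epsilon)h$. Our polygon is no longer than the polygon $z_0\,p_0\,z_1\,p_1\cdots z_m\,p_m\,z_{m+1}$, whose length is at most

$$
2t+2(1+\epsilon)hm=L+2hm\epsilon<(1+\epsilon)L .
$$

Finally, $\beta>\alpha$ means $\sigma>\alpha/(1-\alpha)$. After division by $\epsilon$, this is $\sqrt{1+2/\epsilon}>\epsilon+\sqrt{1+\epsilon^2}$. The left side decreases in $\epsilon$ and the right side increases. At $\epsilon=0.7$ the left side exceeds $1.96$ and the right side is below $1.93$. ∎

## VIII. Appendix for Auxiliary Results

### A. When no shortest path exists

If $\mathrm{OPT}_\delta=\infty$, only connectivity is required. In both Lemma 2 and Theorem 3, $\mathcal X$ is a $\delta$-net and $r\ge2\delta$, so the argument for $\epsilon=\infty$ applies.

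Otherwise, for finite $\epsilon$, let $m$ be the largest integer with $2hm<\mathrm{OPT}_\delta$. Run either proof with this $m$ on a $\delta$-clear path of length $L=\mathrm{OPT}_\delta+\eta$, where $\eta\le\delta-h$.

- In Lemma 2, allow the first arc to have length up to $2h+\eta$. Since $z_0=p_0$, the first chord in the proof of Lemma 1 has half-length $\delta\ge h+\eta$, so the chords still meet. The first edge has length at most $2h+\eta+\rho\le r$, because $\delta-h\le\rho$.
- In Theorem 3, the end arcs have length at most $h+\eta/2\le\delta$, which is all that the proof needs.

Both constructions give length at most $L+2hm\epsilon$. Letting $L\downarrow\mathrm{OPT}_\delta$ bounds the roadmap distance by $\mathrm{OPT}_\delta+2hm\epsilon<(1+\epsilon)\mathrm{OPT}_\delta$.

### B. The radius printed in [1]

By (5), half of the threshold (4) equals $r_1:=(1+1/\epsilon)\rho/s$. Take $d=2$, $\delta=1/16$, $\epsilon\ge7$ and $n=N(\delta)$, so that $\gamma=\delta$.

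The centers of a $10\times10$ subdivision of $Q_\delta$ have spacing $1.4\,\delta>\alpha\delta$ and covering radius $7\delta/\sqrt{50}\le\alpha\delta$. They are therefore a possible output of `Build-Net`. But $s\ge7/8$, so $r_1\le(8/7)^2\delta<1.4\,\delta$, and no two samples are adjacent at radius $r_1$. A simple path from start to goal then has at most two edges. It cannot join opposite corners of $Q_\delta$, even without obstacles.

The radius $r_1$ does suffice when $\epsilon\le1/4$. In that range $\epsilon/\sigma=\sqrt{\epsilon/(2+\epsilon)}\le1/3$, so $2/\beta=2+2/\sigma\le1+1/\epsilon$. Hence $r_1\ge2\rho/\beta$. The proof of Theorem 3 now applies to any $\delta$-clear path, using balls of radius $\rho/\beta\le\gamma$. All its midpoints lie in $Q_\delta$, of which $\mathcal X$ is a $\rho$-net.

### C. Removing the Stirling factor

Let $\Delta_d$ be the greatest density of a packing of equal balls in $\mathbb R^d$. Thue's theorem states that $\Delta_2=\pi/\sqrt{12}$ (see [11]), and Blichfeldt [12] proved that $\Delta_d\le(d+2)2^{-(d+2)/2}$. Together they give $\Delta_d<0.907$ for all $d\ge2$.

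Tile $\mathbb R^d$ with copies of the cube of side $s$ from Section VII-B, each carrying its $|\mathcal X|$ disjoint balls. This gives $|\mathcal X|\,c_d(\rho/2)^d\le\Delta_ds^d$. By (1) and (5), for $d\ge2$,

$$
|\mathcal X|\le\Delta_d\,e^{1/(6d)}\,n<0.907\,e^{1/12}\,n<n. \qquad ∎
$$
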